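# Budgeted Adaptive Influence Maximization under Independent Cascades in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In budgeted adaptive influence maximization (BAIM), seeds of different costs are bought one at a time, each cascade is observed before the next purchase, and the budget $B$ must hold in every outcome. The existing solution, MAPLE, guarantees a ratio below $(1-1/e)/2\approx0.316$. Its time bound is the graph size multiplied by both the number of rounds and the ratio between the largest and smallest costs.

We remove these two factors and raise the ratio, for the independent cascade model with full-adoption feedback on any directed graph with $n$ nodes and $m$ edges. For every fixed $\epsilon>0$ and arbitrary positive costs, we give a $(1/2-\epsilon)$-approximate policy whose computation over the whole campaign takes $(m+n)\log^{O_\epsilon(1)}(nB/c_{\min})$ time, where $c_{\min}$ is the smallest cost. A second policy takes $O((m+n)\epsilon^{-6}\log^9(n/\epsilon))$ time regardless of the costs and the budget. It attains the optimal ratio $1-1/e-\epsilon$ when the costs are uniform or at most $\epsilon B$.

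## 1 INTRODUCTION

Influence maximization (IM) asks which users of a social network should be recruited to start the largest cascade [12]. In a real campaign, users charge different fees, and the advertiser can watch one cascade before paying for the next. Guo et al. [8] model these two features by the BAIM problem.

Adaptivity has so far been expensive. Every observed cascade changes the graph, so the algorithms of [8, 9] need a valid collection of reverse-reachable sets (RR-sets) in each round. Guo et al. identify scalability as an open problem and respond by repairing old RR-sets. This helps greatly in experiments, but their bound still charges each round as much as a fresh start. Hence it is at least quadratic when the number of seeds is linear. Non-adaptive IM with uniform costs is now known to take nearly linear time for every budget [15, 21]. We ask whether an entire adaptive campaign, with arbitrary costs, can be run equally fast.

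There are three obstacles. First, there may be $n$ rounds, while we can afford only polylogarithmically many passes over the graph. Second, a cheap node may be worth buying even though its influence is tiny, so all influences are needed to relative error. Third, a strict budget makes greedy selection unsafe, because one cheap purchase can put a valuable node out of reach.

Our contributions are as follows. All of them concern the independent cascade model with full-adoption feedback, and all ratios refer to expected spread.

- We design the policy Lookahead. For arbitrary costs and every fixed $\epsilon$, it achieves ratio $1/2-\epsilon$ in $(m+n)\log^{O_\epsilon(1)}(nB/c_{\min})$ total time (Theorem 3.7). The best published guarantee that we know of, in any polynomial time, is $(1-1/e)/2$.
- We design the policy BatchGreedy, whose total time is $O((m+n)\epsilon^{-6}\log^9(n/\epsilon))$. It achieves $1-1/e-\epsilon$ for uniform costs and for costs at most $\epsilon B$. Mixed with a single seed, it achieves $(1-1/e)/2-\epsilon$ for arbitrary costs (Theorem 3.4).

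Both policies call an influence estimator, which we construct in Section 4. The results are theoretical. In particular, the exponent of the logarithm for Lookahead is very large, and we report no experiments.

## 2 PRELIMINARIES

Let $G=(V,E)$ be a simple directed graph with $n\ge2$ nodes and $m$ edges. Edge $e$ has probability $p(e)$, and node $v$ has cost $c(v)>0$. We assume that some node is *affordable*, i.e., costs at most $B$. Arithmetic operations, including logarithms, and random draws take unit time.

**Table 1: Frequently used notations.**

| Notation | Description |
|---|---|
| $H$ | an induced subgraph of $G$ |
| $\sigma_H(v)$ | the influence of $v$ in $H$ (zero if $v\notin H$) |
| $\mathrm{OPT}$ | the optimal expected spread under budget $B$ |
| $c_{\min},c_{\max}$ | the smallest and largest cost of an affordable node |
| $\sigma_{\max}$ | the largest $\sigma_G(v)$ of an affordable node |
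| $\lambda$ | $\log(n/\epsilon)$ |

### 2.1 Influence Propagation and Realization

In the independent cascade model, a *realization* makes each edge $e$ live independently with probability $p(e)$. The *cascade* of $v$ in $H$ is the set of nodes reachable from $v$ along live edges of $H$. Its expected size is $\sigma_H(v)$. Deleting nodes never increases an influence.

### 2.2 Budgeted Adaptive Influence Maximization

A *policy* seeds nodes one at a time, and each seed activates its cascade. Under *full-adoption feedback* [7], the policy then sees the state of every edge leaving an active node. The inactive nodes induce the *residual graph*, whose edges are still independent with their original probabilities. Thus seeding $v$ in residual graph $H$ activates $\sigma_H(v)$ new nodes in expectation.

**Definition 2.1 (BAIM).** Find a policy of maximum expected spread among those whose seeds cost at most $B$ in every outcome.

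Note that $1\le\sigma_{\max}\le\mathrm{OPT}\le n$. The *total time* of a policy counts all of its computation during the campaign.

### 2.3 Existing Solutions

**Reverse-Reachable Sets.** An RR-set consists of the nodes that reach a uniformly random target in a random realization. It contains $v$ with probability $\sigma_G(v)/n$ [2].

**Adaptive IM with Uniform Cost.** EptAIM [9] approaches the ratio $1-1/e$, with a time bound proportional to $k(m+n)\log n$ for $k$ seeds. This ratio is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$, since instances with deterministic edges encode maximum coverage [4, 12].

**Budgeted Adaptive IM.** MAPLE [8] chooses at random between cost-aware greedy selection and one influential node. For parameters $\alpha,\beta<1$, its ratio is $\frac{\beta}{1+\beta}(1-e^{-\alpha})$. For $\alpha\approx\beta$, its expected time is
$$O\Big(\frac{B}{c_{\min}}\cdot\frac{\max_v c(v)}{c_{\min}}\cdot\frac{(m+n)\log n}{(1-\alpha)^2}\Big).$$

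## 3 OUR SOLUTION

We assume that $1/\epsilon\ge16$ is a power of two. We prove guarantees with error $O(\epsilon)$, and rescaling $\epsilon$ gives the theorems.

Theorem 4.1 provides estimates with $\sigma_H(v)\le\hat\sigma(v)\le(1+\epsilon)\sigma_H(v)$ for all $v$. We set its failure probability so that all calls together fail with probability at most $\epsilon/n$. In the analysis, a failed output is replaced by the exact influences. This changes the expected spread by at most $\epsilon\le\epsilon\,\mathrm{OPT}$. Our time and budget bounds hold even when a call fails.

We first introduce the benchmark used by both analyses.

**Definition 3.1 (Relaxed Optimum).** Let $f$ be nondecreasing and 1-Lipschitz with $f(0)=0$. A *relaxed policy* may delete nodes from its current graph $H'$ for free. It may also seed a node $v\in H'$, in which case it pays $c(v)$, collects the reward $f(\sigma_{H'}(v))$, and removes the cascade of $v$ in $H'$. Let $W_f(H,b)$ be the largest expected reward of a relaxed policy that starts from $H$ and always pays at most $b$.

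**Lemma 3.2.** *The relaxed optimum has the following properties.*

*(i) If $H'$ is an induced subgraph of $H$ and $b'\le b$, then $W_f(H',b')\le W_f(H,b)$.*

*(ii) $W_f(G,B)\le\mathrm{OPT}$, with equality when $f$ is the identity.*

*(iii) If any policy run on $H$ activates the set $A$, then for every fixed $b$,*
$$W_f(H,b)\le\mathbb E|A|+\mathbb E\,W_f(H-A,b).$$

Part (i) holds outcome by outcome, and is a form of the policywise submodularity of Tang and Yuan [18]. Part (iii) says that activating a node costs the benchmark at most one unit in expectation. The proof is in Appendix A.1.

### 3.1 The BatchGreedy Policy

BatchGreedy buys random members of a set of equally attractive nodes, and checks only at geometrically spaced times whether most of the set is still attractive. This follows the adaptive sequencing idea of [1, 3].

Its inputs are a residual graph $H$, an allowance $\Delta\le B$, and a cap $\theta\in(0,\infty]$. Let $U$ be the set of nodes of $H$ that cost at most $\Delta$. Each $v\in U$ carries two numbers.

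- Its *price* $d(v)$ is $\max\{c(v),\epsilon\Delta/n\}$, rounded up to a power of $1+\epsilon$.
- Its *label* $w(v)$ is initially infinite. The operation Refresh calls the estimator, rounds $\hat\sigma(v)$ up to a power of $1+\epsilon$, and lowers $w(v)$ to that value if it is smaller. It gives active nodes the label $0$.

Hence $\sigma_H(v)\le w(v)$ at all times, and $w(v)\le(1+\epsilon)^2\sigma_H(v)$ just after a Refresh.

Nodes with the same label $w>0$ and price $d$ form a *group*, whose *score* is $\min\{w,\theta\}/d$. We order the groups by decreasing score, then by decreasing label.

**Algorithm 1: BatchGreedy$(H,\Delta,\theta)$**

```
 1  t ← 0;  y ← 0;  Refresh
 2  while some node of U has a positive label do
 3      (w,d) ← the first nonempty group;  C ← its members;  q ← 0
 4      repeat
 5          k ← 1 + ⌊εq⌋;  q ← q + k
 6          do k times                                /* one batch */
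 7              if t + d > Δ then return y
 8              draw u uniformly from C
 9              if u is inactive then seed u and update H
10              t ← t + d;  y ← y + w
11          Refresh
12      until fewer than (1−ε)|C| nodes of C have label w
13  return y
```

We call $y$ the *credit*. It tracks the expected spread, but has small variance even when rare cascades are huge.

A node whose label drops moves to a later group. So the current group gains no members, the current score $\rho$ never increases, and at all times
$$\min\{\sigma_H(v),\theta\}\le\rho\, d(v)\qquad\text{for all }v\in U.\tag{1}$$
By the definition of prices, for every $a>0$,
$$S\subseteq U,\ c(S)\le a\Delta\quad\Longrightarrow\quad d(S)\le(1+\epsilon)(a+\epsilon)\Delta.\tag{2}$$
Write $F$ for $W_f$ with $f(s)=\min\{s,\theta\}$.

**Lemma 3.3.** *Suppose that BatchGreedy$(H,\Delta,\theta)$ activates $A$ and returns $y$.*

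*(i) It pays at most $\Delta$. It makes $O(\lambda^4/\epsilon^4)$ estimator calls, which dominate its time.*

*(ii) $\mathbb E|A|\le\mathbb Ey\le(1+5\epsilon)\mathbb E|A|$ and $\mathbb Ey^2\le4\,\mathrm{OPT}^2$.*

*(iii) If $\theta<\infty$, then in every outcome and for every $a>0$,*
$$F(H-A,a\Delta)\le(1+\epsilon)(a+\epsilon)(y+2\theta).$$

The main point is that a passed check certifies all earlier draws from $C$, because influences only decrease. The proof is in Appendix A.2.

**Theorem 3.4.** *BatchGreedy$(G,B,\infty)$ respects the budget and has total time $O((m+n)\epsilon^{-6}\lambda^9)$. Its expected spread is at least each of the following:*

*(a) $(1-1/e-\epsilon)\mathrm{OPT}$, if all costs are $1$ and $B\le n$ is an integer;*

*(b) $\big((1-1/e)(1-c_{\max}/B)-\epsilon\big)\mathrm{OPT}$;*

*(c) $(1-1/e-\epsilon)\mathrm{OPT}-\sigma_{\max}$.*

*A fair coin between this policy and the affordable node of largest estimate gives ratio $(1-1/e)/2-\epsilon$.*

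*Proof.* The time bound follows from Lemma 3.3(i) and Theorem 4.1.

Place the draws consecutively on the positive axis, each occupying an interval as long as its price. Include the draw rejected in Line 7. Let $\rho(t)$ be the score of the draw covering $t$, or $0$ if there is none, and let $g(t)=\mathbb E\int_0^t\rho$.

Fix $t<B$, and stop the policy just before the draw covering $t$. This is a stopping time, since the price of a draw is known beforehand. A draw activates at most its label in expectation, so the stopped policy has expected spread at most $g(t)$. Let $B'=(1+\epsilon)^2B$. By (1) and (2), a relaxed policy with budget $B$ collects at most $B'\rho(t)$ on the remaining graph. Lemma 3.2 now gives, for almost all $t<B$,
$$\mathrm{OPT}\le g(t)+B'g'(t).$$
Therefore $g(t)\ge(1-e^{-t/B'})\mathrm{OPT}\ge(1-1/e)(t/B')\mathrm{OPT}$ for $t\le B$.

In case (a), all prices are $1$, so $\mathbb Ey=g(B)$. For (b), all prices are at most $c_{\max}+2\epsilon B$, so $\mathbb Ey\ge g(\max\{0,B-c_{\max}-2\epsilon B\})$. For (c), the rejected draw has label at most $(1+\epsilon)^2\sigma_{\max}$, so $\mathbb Ey\ge g(B)-(1+\epsilon)^2\sigma_{\max}$. Lemma 3.3(ii) converts these into bounds on the spread.

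Finally, the node of largest estimate has influence at least $\sigma_{\max}-\epsilon\,\mathrm{OPT}$. Averaging with (c) proves the last claim. □

Any instance with uniform costs reduces to case (a) by scaling and rounding the budget.

### 3.2 The Lookahead Policy

When expensive nodes matter, we must decide when to interrupt greedy selection and buy one. We show that a constant number of such decisions, each from a short menu, suffices for ratio $1/2-\epsilon$. These decisions can then be optimized by simulation.

Define the following constants, which depend only on $\epsilon$:
$$J=\epsilon^{-2}+1,\quad N=\epsilon^{-J},\quad\Gamma=16N/\epsilon^2,\quad M=\Gamma^{1/\epsilon}/\epsilon,\quad T=MN.$$
Let $\Delta_j=\epsilon^{-j}c_{\min}/2$ for $j\ge0$. A *state* $(H,b)$ consists of the residual graph and the unspent budget. It offers three kinds of *actions*.

- **Batch$(\Delta,\theta)$** runs BatchGreedy$(H,\Delta,\theta)$ and earns its credit. Here $\Delta\le b$ is one of the $\Delta_j$, and $\theta$ is a power of two in $[\Gamma^{-1/\epsilon},n]$.
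- **Single$(w)$**, for a power $w\in[1,n]$ of $1+\epsilon$, computes fresh labels for all nodes of $H$. It seeds the cheapest node with label at least $w$ and earns that node's label as credit. It does nothing if no such node costs at most $b$.
- **Halt** ends the campaign with no credit.

There are at most $K=O_\epsilon(\log^2(nB/c_{\min}))$ actions. Every action satisfies the inequalities of Lemma 3.3(ii).

For the analysis, fix $0<\theta<\eta$, and write $W$ for $W_f$ with
$$f(s)=\max\{\min\{s,\theta\},\ s-\eta\}.$$
Thus the benchmark either accepts a reward capped at $\theta$ or pays a penalty $\eta$ on the seed.

**Lemma 3.5.** *For every state $(H,b)$ and every $\Delta>0$,*
$$W(H,b)\le F(H,\Delta)+\theta+\max\Big\{0,\ \ W(H,b-\Delta),\ \ \max_{v\in H,\,c(v)\le b}\big[\sigma_H(v)-\eta+W(H,b-c(v))\big]\Big\},$$
*where the middle term is omitted if $\Delta>b$.*

*Proof.* Call a seed *heavy* if its reward exceeds its current influence capped at $\theta$. Run an optimal relaxed policy until it halts, has paid at least $\Delta$, or is about to take a heavy seed.

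All rewards up to this point are capped, and only the last seed can overshoot $\Delta$. Their expected sum is therefore at most $F(H,\Delta)+\theta$. In each of the three cases, Lemma 3.2(i) bounds the conditional expectation of the remaining reward by the corresponding term of the maximum. □

The maximum in Lemma 3.5 is evaluated on the present graph $H$. Hence we can commit to an action now, even though the benchmark's own choice depends on cascades that it has yet to observe.

**Lemma 3.6.** *Some strategy that takes at most $T$ actions from $(G,B)$ has expected total credit at least $\frac{1-3\epsilon}{2+11\epsilon}\mathrm{OPT}$.*

The strategy takes the action matching the largest term in Lemma 3.5. Each unit of credit is then charged twice, once for the budget it uses and once for the nodes it removes, as in the exchange analysis of locally greedy algorithms [6]. The difficulty is to choose $\Delta$ so that the batches earn almost all of $F(H,\Delta)$, rather than a $1-1/e$ fraction. The proof is in Appendix A.3.

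This strategy depends on $W$, which we cannot compute. Lookahead does nearly as well by the sparse sampling method of Kearns et al. [11]. Let $S=\lceil(8T^2K^T/\epsilon)^2\rceil$.

**Algorithm 2: Lookahead**

```
for t = T, T−1, …, 1, until halted do
    execute the action a maximizing Value(current state, a, t)

Value(s, a, t):
    return the average, over S independent trials, of the following:
        simulate a on a copy of s, obtaining credit y and state s'
        output y if t = 1 or a is Halt
        otherwise output y + max over a' of Value(s', a', t−1)
```

**Theorem 3.7.** *For every fixed $\epsilon>0$ and arbitrary positive costs, Lookahead respects the budget in every outcome, has expected spread at least $(1/2-\epsilon)\mathrm{OPT}$, and has total time $(m+n)\log^{O_\epsilon(1)}(nB/c_{\min})$.*

*Proof.* No action pays more than the unspent budget.

Let $Q_t(s,a)$ be the optimal expected credit from at most $t$ actions beginning with $a$ in state $s$. Let $Q_t(s)=\max_aQ_t(s,a)$, with value zero if $t=0$ or the campaign has halted. By Lemmas 3.2 and 3.3(ii), $Q_t(s)\le2\,\mathrm{OPT}$. So $y+Q_{t-1}(s')$ has second moment at most $16\,\mathrm{OPT}^2$.

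Put $e_0=0$ and $e_t=\sup_s\mathbb E\max_a|\mathrm{Value}(s,a,t)-Q_t(s,a)|$. Bounding the maximum by a sum gives
$$e_t\le K\big(4\,\mathrm{OPT}/\sqrt S+e_{t-1}\big),\qquad\text{hence}\qquad e_t\le\frac{4TK^T\,\mathrm{OPT}}{\sqrt S}\le\frac{\epsilon\,\mathrm{OPT}}{2T}.$$
The action chosen with $t$ steps left falls short of $Q_t(s)$ by at most $2e_t$ in expectation. Thus the expected total credit is at least $Q_T(G,B)-\epsilon\,\mathrm{OPT}$. By Lemmas 3.6 and 3.3(ii), the expected spread is at least
$$\frac1{1+5\epsilon}\Big(\frac{1-3\epsilon}{2+11\epsilon}-\epsilon\Big)\mathrm{OPT}=\big(1/2-O(\epsilon)\big)\mathrm{OPT}.$$

Lookahead simulates $O(T(KS)^T)=\log^{O_\epsilon(1)}(nB/c_{\min})$ actions. Each takes nearly linear time by Lemma 3.3(i) and Theorem 4.1, including copying the graph and sampling the cascades. □

## 4 ESTIMATING INFLUENCES BY SPLITTING RR-SETS

### 4.1 Why Independent RR-Sets Are Too Slow

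Suppose that $n/2$ expensive nodes form a cycle of probability-one edges, and that $n/2$ cheap nodes each reach the cycle with probability $\Theta(1/n)$. Estimating the influences of the cheap nodes to relative error takes $\Omega(n)$ RR-sets, and about half of them contain the whole cycle. To avoid this quadratic cost, we repeat only those parts of a reverse search that visit rarely reached nodes.

**Theorem 4.1.** *Given $H$ and $\delta\in(0,1)$, one can compute numbers $\hat\sigma(v)\in[1,n]$ in worst-case time $O\big((m+n)\epsilon^{-2}\lambda^4\log(n/(\epsilon\delta))\big)$ such that, with probability at least $1-\delta$, every $v\in H$ satisfies $\sigma_H(v)\le\hat\sigma(v)\le(1+\epsilon)\sigma_H(v)$.*

### 4.2 Splitting Approach

Appendix A.5 reduces this task to the following one. A directed network $D$ has a source $s$, independent edges of probability at least $1/2$, and $|D|$ nodes and edges in total. We must estimate the probability $r(v)$ that $s$ reaches $v$, for all $v$.

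**Definition 4.2.** A level map $\ell$ from the nodes of $D$ to $\{0,\dots,L\}$, with $\ell(s)=0$, is *$L$-valid* if:

(a) $\ell(v)\le\ell(u)+1$ for every edge $(u,v)$;

(b) $r(v)\le4\cdot2^{-\ell(v)}$ for every $v$;

(c) $r(v)\ge2^{-\ell(v)}$ whenever $\ell(v)<L$.

Algorithm 3 keeps a stack $P_j$ of pending edges whose heads have level $j$. It always works on the highest pending level, and it performs every excursion to the next level twice. This is the RESTART scheme of rare-event simulation [19], applied to a search that visits rare nodes first. A *run* starts with no marks, zero counters, and one dummy edge of probability $1$ into $s$ on $P_0$. It then calls Explore$(0)$.

**Algorithm 3: Explore$(j)$**

```
1  while P_j is nonempty do
2      pop an edge e = (u,v) from P_j
3      if v is unmarked and a fresh coin of bias p(e) succeeds then
4          mark v;  cnt(v) ← cnt(v) + 1
5          push every edge (v,v') onto P_ℓ(v')
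6          Explore(j+1), then undo its changes to marks and stacks  /* trial */
7          Explore(j+1)                                             /* kept  */
```

### 4.3 Correctness Analysis

The variance is small only if commonly reached nodes, taken together, rarely lead to a rarely reached node. Let $\chi_k=1+\frac12+\dots+\frac1k$, with $\chi_0=0$.

**Lemma 4.3.** *For every nonempty node set $A$ and every node $z$,*
$$\mathbb P[\text{some node of }A\text{ reaches }z]\cdot\min_{a\in A}r(a)\le\chi_{|A|}\,r(z).$$

Without the factor $\chi_{|A|}$, this is the inequality conjectured by Kozma and Nitzan [13]. That inequality is now a theorem for undirected graphs (see [10]), but it is false for directed ones [13].

*Proof.* Let $X$ be the set of nodes reached from $s$, and $Y$ the set of nodes that reach $z$. Let $Y'$ be a copy of $Y$ from an independent realization. Define $\psi(Z)=\chi_{|Z\cap A|}$.

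Condition on $X$, and suppose $z\notin X$. Then $Y$ is the set of nodes that reach $z$ in $D-X$, whose edges are unconditioned. So the conditional mean of $\psi(Y)$ is at most that of $\psi(Y'\setminus X)$. Consequently,
$$\mathbb E\psi(Y)\le\chi_{|A|}r(z)+\mathbb E\psi(Y'\setminus X).$$
Since $\mathbb E\psi(Y)=\mathbb E\psi(Y')$ and $\chi_k-\chi_{k-i}\ge i/k$, we get
$$\chi_{|A|}r(z)\ge\mathbb E\Big[\frac{|Y'\cap A\cap X|}{|Y'\cap A|};\ Y'\cap A\ne\emptyset\Big].$$
Given $Y'$, the fraction has mean at least $\min_{a\in A}r(a)$. □

**Lemma 4.4.** *If $\ell$ is $L$-valid, a run takes $O(|D|)$ expected time. For every node $z$, the value $Z=2^{-\ell(z)}\mathrm{cnt}(z)$ satisfies*
$$\mathbb EZ=r(z),\qquad\mathbb EZ^2\le(1+3L\chi_{|D|})\max\{r(z),2^{-L}\}^2.$$

The proof is in Appendix A.4. The same estimates turn an $L$-valid map into an $(L+1)$-valid one, so the levels can be learned one at a time (Appendix A.5).

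## 5 RELATED WORKS

Kempe et al. [12] formulated IM, and Borgs et al. [2] introduced reverse sampling. Seddighin [15] and Zhang [21] removed the dependence on the number of seeds for non-adaptive IM with uniform costs. Spaeh et al. [16] combined few rounds of selection with fresh estimates, also in the non-adaptive setting. Feng et al. [5] gave a polynomial-time approximation scheme for two-terminal reliability, which is the quantity $r(v)$ of Section 4.

Golovin and Krause [7] established the guarantee of adaptive greedy selection, and Huang et al. [9] implemented it with RR-sets. Esfandiari et al. [3] showed that polylogarithmically many batches suffice under a cardinality constraint, given access to expected marginal gains. Their work is the closest precursor of BatchGreedy. For nonuniform costs, Parthasarathy [14] assumes exact marginal gains, and Guo et al. [8] give the sampling-based policy that we improve on.

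For non-adaptive submodular maximization under a knapsack constraint, ratio $1-1/e$ is attained by enumerating the most valuable items of the optimum [17]. Ratio $1/2$ is attained by adding one item to a greedy prefix [20]. Both analyses single out fixed items of an optimal set. An adaptive optimum has no such set, and Lemma 3.5 takes its place.

## 6 CONCLUSION

Under independent cascades with full-adoption feedback, a whole budgeted adaptive campaign can be computed in nearly linear time. For fixed $\epsilon$, the ratio is $1/2-\epsilon$ with arbitrary costs, where the time depends polylogarithmically on $B/c_{\min}$. It is $1-1/e-\epsilon$ with uniform or small costs. We do not settle the optimal ratio for arbitrary costs, or whether $1/2-\epsilon$ is attainable in nearly linear time with polynomial dependence on $1/\epsilon$.

## REFERENCES

[1] E. Balkanski, A. Rubinstein, and Y. Singer. 2019. An optimal approximation for submodular maximization under a matroid constraint in the adaptive complexity model. In *STOC*.

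[2] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier. 2014. Maximizing social influence in nearly optimal time. In *SODA*.

[3] H. Esfandiari, A. Karbasi, and V. Mirrokni. 2021. Adaptivity in adaptive submodularity. In *COLT*.

[4] U. Feige. 1998. A threshold of ln n for approximating set cover. *J. ACM* 45, 4.

[5] W. Feng, Y. Fu, and H. Guo. 2026. Approximating two-terminal network reliability. arXiv:2608.02523.

[6] M. Fisher, G. Nemhauser, and L. Wolsey. 1978. An analysis of approximations for maximizing submodular set functions II. *Math. Programming Study* 8.

[7] D. Golovin and A. Krause. 2011. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *JAIR* 42.

[8] Q. Guo, C. Feng, F. Zhang, and S. Wang. 2023. Efficient algorithm for budgeted adaptive influence maximization: An incremental RR-set update approach. Technical report.

[9] K. Huang, J. Tang, K. Han, X. Xiao, W. Chen, A. Sun, X. Tang, and A. Lim. 2020. Efficient approximation algorithms for adaptive influence maximization. *VLDBJ* 29, 6.

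[10] J. Jorritsma. 2026. Exploration-based proof of the Kozma-Nitzan inequality. arXiv:2612.12949.

[11] M. Kearns, Y. Mansour, and A. Ng. 2002. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49.

[12] D. Kempe, J. Kleinberg, and É. Tardos. 2003. Maximizing the spread of influence through a social network. In *SIGKDD*.

[13] G. Kozma and S. Nitzan. 2024. A reduction of the $\theta(p_c)=0$ problem to a conjectured inequality. arXiv:2401.12397.

[14] S. Parthasarathy. 2020. Adaptive submodular maximization under stochastic item costs. In *COLT*.

[15] S. Seddighin. 2026. Maximizing social influence in almost linear time. arXiv:2609.36236.

[16] F. Spaeh, T. Haris, A. Ene, and H. L. Nguyen. 2026. Efficient algorithms for influence maximization in general models and observed cascades. arXiv:2606.22241.

[17] M. Sviridenko. 2004. A note on maximizing a submodular set function subject to a knapsack constraint. *Oper. Res. Lett.* 32, 1.

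[18] S. Tang and J. Yuan. 2022. Optimal sampling gaps for adaptive submodular maximization. In *AAAI*.

[19] M. Villén-Altamirano and J. Villén-Altamirano. 1991. RESTART: A method for accelerating rare event simulations. In *ITC-13*.

[20] G. Yaroslavtsev, S. Zhou, and D. Avdiukhin. 2020. "Bring your own greedy"+max: Near-optimal 1/2-approximations for submodular knapsack. In *AISTATS*.

[21] Z. Zhang. 2026. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604.

## A MISSING PROOFS

### A.1 Proof of Lemma 3.2

(i) A relaxed policy on $H$ may begin by deleting the nodes outside $H'$.

(ii) An ordinary policy can imitate a relaxed one by seeding the same nodes, skipping any that are already active. Every node activated in the relaxed run is really active, so the feedback suffices to compute the relaxed cascades. Since $f(s)\le s$, the expected reward is at most the expected real spread. Conversely, an ordinary policy is a relaxed policy without deletions, and for the identity $f$ its expected reward is its expected spread.

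(iii) It suffices to treat one seed and then iterate. Let $A$ be the cascade of that seed. On the same realization, run an optimal relaxed policy for $(H,b)$. Let its $i$-th seed be $v_i$, taken in the graph $H_i$, with cascade $A_i$.

Condition on $A$ and on all edges with an endpoint in $A$. The edges of $H-A$ remain unconditioned. No live edge leaves $A$, so $A_i\setminus A$ is the cascade of $v_i$ in $H_i-A$, or is empty if $v_i\in A$. Moreover, $A_i\cap A$ can be computed from $A_i\setminus A$ and the conditioned edges. The run therefore induces a relaxed policy on $(H-A,b)$, and
$$\begin{aligned}\mathbb E\,W_f(H-A,b)&\ge\mathbb E\sum_if(\sigma_{H_i-A}(v_i))\\&\ge W_f(H,b)-\mathbb E\sum_i\big[\sigma_{H_i}(v_i)-\sigma_{H_i-A}(v_i)\big].\end{aligned}$$
The second step uses that $f$ is 1-Lipschitz and that each bracket is nonnegative. The last expectation equals $\mathbb E\sum_i(|A_i|-|A_i\setminus A|)$. This is at most $\mathbb E|A|$, because the $A_i$ are disjoint. □

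### A.2 Proof of Lemma 3.3

Call one iteration of the while loop a *stage*.

(i) Prices are at least costs, so the payment is at most $\Delta$. There are $O(\lambda^2/\epsilon^2)$ possible groups. A completed stage removes more than an $\epsilon$ fraction of its group, which never gains members again. So each group has $O(\lambda/\epsilon)$ stages. There are at most $n/\epsilon$ draws, and each batch multiplies $q$ by at least $1+\epsilon$. So each stage has $O(\lambda/\epsilon)$ batches.

(ii) Every node of $C$ has influence at most $w$, which gives $\mathbb E|A|\le\mathbb Ey$.

Call a draw *good* if, just before it, at least $(1-\epsilon)|C|$ nodes of $C$ have influence at least $w/(1+\epsilon)^2$. This is determined by the past. The first draw of every batch is good. If a draw is good, then so are all earlier draws of its stage. Thus the bad draws of a stage lie in its last batch, and their number is at most $\epsilon$ times the number of good draws in the stage.

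Let $a_i$ be the label $w$ of draw $i$ if that draw is made and is good, and $0$ otherwise. Then $y\le(1+\epsilon)\sum_ia_i$. If $G_i$ is the number of nodes activated by draw $i$, then
$$a_i\le\frac{(1+\epsilon)^2}{1-\epsilon}\,\mathbb E[G_i\mid\text{past}].$$
Since $(1+\epsilon)^3/(1-\epsilon)\le1+5\epsilon$, we obtain $\mathbb Ey\le(1+5\epsilon)\mathbb E|A|$.

By Lemma 3.2(i) and (ii), the expected future spread is at most $\mathrm{OPT}$ after any history. Hence the mean of $\sum_{j\ge i}a_j$, given the history before draw $i$, is at most $\frac54\mathrm{OPT}$. It follows that
$$\mathbb Ey^2\le2(1+\epsilon)^2\,\mathbb E\sum_ia_i\sum_{j\ge i}a_j\le2(1+\epsilon)^2\big(\tfrac54\mathrm{OPT}\big)^2\le4\,\mathrm{OPT}^2.$$

(iii) Let $\rho$ be the score of the rejected draw, or $0$ if the procedure returns in Line 13. Scores never increase, so $\rho\Delta\le y+\theta$. Consider a relaxed policy on $H-A$ with budget $a\Delta$. By (1) and (2), its seeds in $U$ earn at most $(1+\epsilon)(a+\epsilon)(y+\theta)$. Each other seed costs more than $\Delta$, so those seeds earn at most $a\theta$ together. Adding the two bounds proves the claim. □

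### A.3 Proof of Lemma 3.6

**Choosing the parameters.** Let $\theta_0$ be the power of two in $(\mathrm{OPT}/2,\mathrm{OPT}]$, and let $\theta_i=\theta_0\Gamma^{-i}$. The intervals $(\theta_i,\theta_{i-1})$, for $1\le i\le1/\epsilon$, are disjoint. So for one of them, the seeds of an optimal policy whose current influence lies in that interval contribute at most $\epsilon\,\mathrm{OPT}$ in expectation. For this $i$, put
$$\theta=\theta_i,\qquad x=8N\theta,\qquad\eta=2x/\epsilon=\epsilon\theta_{i-1}.$$
Then $\theta$ is a permitted cap, $\theta\le\epsilon x$, $\eta\le\epsilon\,\mathrm{OPT}$, and $\epsilon xM\ge\mathrm{OPT}$. Outside the chosen interval, $f(s)\ge(1-\epsilon)s$. Therefore
$$W(G,B)\ge(1-2\epsilon)\mathrm{OPT}.\tag{3}$$

**One step.** Define the *potential* of a state as $W(H,b)$, and the potential after Halt as $\eta$. A *$\Delta$-step* takes the action matching the largest term in Lemma 3.5. Let $y$ be its credit and $W'$ the new potential.

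If the largest term is $W(H,b-\Delta)$, it takes Batch$(\Delta,\theta)$. Lemmas 3.2 and 3.3(ii) give
$$W(H,b)\le F(H,\Delta)+\theta+\mathbb E[y+W'].\tag{4}$$

If the largest term belongs to a node $v$, it takes Single$(w)$, where $w$ is $\sigma_H(v)$ rounded down to a power of $1+\epsilon$. The chosen node costs at most $c(v)$, and $\sigma_H(v)\le(1+\epsilon)y$. Lemma 3.2 gives $W(H,b-c(v))\le\mathbb E[y+W']$, and hence
$$W(H,b)\le F(H,\Delta)+\theta-\eta+\mathbb E[(2+\epsilon)y+W'].\tag{5}$$

If the largest term is $0$, it takes Halt, and (5) holds with $y=0$ and $W'=\eta$. We call Single and Halt *exits*.

**One phase.** We claim that from every state there is a *phase* of at most $N$ steps whose total credit $Y$ and final potential $W'$ satisfy
$$W(H,b)+\epsilon x\le(2+11\epsilon)\,\mathbb EY+\mathbb EW'.\tag{6}$$
If $F(H,\Delta)\le x/\epsilon$ and the $\Delta$-step is an exit, then (5) already implies (6), because $x/\epsilon+\theta+\epsilon x\le\eta$.

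If $F(H,\Delta_j)\le x$ for all $j$, take one $\Delta_j$-step with $\Delta_j>B$. This is necessarily an exit, and we are done. Otherwise, let $i$ be the last index with $F(H,\Delta_i)\le x$. It exists because $F(H,\Delta_0)=0$. Note that $\Delta_{i+J}=N\Delta_i$.

*Case 1: $F(H,N\Delta_i)<x/\epsilon$.* The $\epsilon^{-2}$ increments $F(H,\Delta_{j+1})-F(H,\Delta_j)$ with $i<j<i+J$ sum to less than $x/\epsilon$. So one of them is at most $\epsilon x$. For this $j$, put $\Delta=\Delta_{j+1}$ and take one $\Delta$-step. We may assume that it is a Batch.

By Lemma 3.2(iii), and Lemma 3.3(iii) with $a=\epsilon$,
$$x<F(H,\epsilon\Delta)\le(1+3\epsilon)\mathbb Ey+6\epsilon\theta.$$
In particular, $x\le2\,\mathbb Ey$. Substituting $F(H,\Delta)\le F(H,\epsilon\Delta)+\epsilon x$ into (4) gives
$$W(H,b)+\epsilon x\le(2+3\epsilon)\mathbb Ey+4\epsilon x+\mathbb EW',$$
which implies (6).

*Case 2: $F(H,N\Delta_i)\ge x/\epsilon$.* Put $\Delta=\Delta_i$. Take $\Delta$-steps until an exit has occurred or $N$ steps have been taken. Let $p$ be the probability of an exit.

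At the first step, $F(H,\Delta)\le x$. Every later step follows a Batch, say of credit $y$. By Lemma 3.3(iii), its term $F(\cdot,\Delta)$ is at most $(1+3\epsilon)(y+2\theta)$. Summing (4) and (5) over the phase yields
$$W(H,b)\le x+4N\theta-\eta p+(2+3\epsilon)\mathbb EY+\mathbb EW'.\tag{7}$$

It remains to pay for $x+4N\theta$. Let $H'$ be the final graph. After an exit, we use $F(H',N\Delta)\le F(H,N\Delta)$. Without an exit, some Batch has credit at most $Y/N$. Lemma 3.3(iii) with $a=N$, together with monotonicity, then gives $F(H',N\Delta)\le2Y+3N\theta$. Applying Lemma 3.2(iii) to the whole phase, we obtain
$$(1-p)\,x/\epsilon\le(1-p)F(H,N\Delta)\le3\,\mathbb EY+3N\theta.$$
Since $N\theta=x/8$, this implies $x\le4\epsilon\,\mathbb EY+2px$. Therefore
$$x+4N\theta+\epsilon x\le2x\le8\epsilon\,\mathbb EY+\eta p,$$
and (7) gives (6).

**Summing the phases.** Run phases until Halt occurs or $M$ phases are complete. This takes at most $T$ actions. Let $Y$ now be the total credit, and let $q$ be the probability of not halting. The expected number of phases is at least $qM$, and the expected final potential is at most $\eta+q\,\mathrm{OPT}$. Summing (6) gives
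$$W(G,B)+\epsilon xMq\le(2+11\epsilon)\mathbb EY+\eta+q\,\mathrm{OPT}.$$
The lemma follows from (3), $\epsilon xM\ge\mathrm{OPT}$, and $\eta\le\epsilon\,\mathrm{OPT}$. □

### A.4 Proof of Lemma 4.4

By Definition 4.2(a), all stacks above $P_j$ are empty whenever Explore$(j)$ begins an iteration. Call the algorithm without Line 6 the *plain search*. It tests each edge at most once and marks exactly the nodes reachable from $s$. Trial calls are undone, so during any call, the marks and stacks evolve outside its trial calls as in the plain search.

**Moments.** Fix $z$ and let $k=\ell(z)$. For $j<k$, let $\alpha_j$ be the probability that some node of level $j$ reaches $z$. Lemma 4.3 and Definition 4.2(c) give
$$\alpha_j\le\chi_{|D|}2^jr(z).\tag{8}$$

Consider a call Explore$(j)$, with $j\le k$, from a fixed configuration. Let $\pi$ be the probability that its plain version newly marks $z$. Let $X$ be $2^{j-k}$ times the increase of $\mathrm{cnt}(z)$ during the call. We prove by downward induction on $j$ that
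$$\mathbb EX=\pi,\qquad\mathbb EX^2\le\beta_j\pi,\qquad\text{where }\beta_k=1,\quad\beta_j=\tfrac12\beta_{j+1}+3\alpha_j.$$

For $j=k$, only this call can mark $z$, and it does so at most once. So $X$ is an indicator with mean $\pi$.

For $j<k$, write $X=\sum_tX_t$. Here $X_t$ is the average of the values of the two inner calls in iteration $t$, or $0$ if there are none. Given the history just before these calls, their values are independent and identically distributed. By induction, their mean $\pi_t$ is the probability that the kept call leaves $z$ newly marked. Put $\pi_t=0$ if there are no calls. Then $\mathbb EX=\sum_t\mathbb E\pi_t=\pi$.

The inner calls start only from out-edges of the level-$j$ node just marked. To mark $z$, they need a live path of untested edges from that node. Hence $\pi_t\le\alpha_j$, and
$$\mathbb E[X_t^2\mid\text{history}]\le\tfrac12(\beta_{j+1}+\alpha_j)\pi_t.$$
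Given everything through iteration $t$, the mean of $\sum_{t'>t}X_{t'}$ is the probability that a later kept call leaves $z$ newly marked. This also requires a live path of untested edges from level $j$ to $z$, so it is at most $\alpha_j$. Expanding the square,
$$\mathbb EX^2\le\tfrac12(\beta_{j+1}+\alpha_j)\pi+2\alpha_j\pi\le\beta_j\pi.$$

For the initial call, $X=Z$ and $\pi=r(z)$. By (8),
$$\beta_0=2^{-k}+3\sum_{j<k}2^{-j}\alpha_j\le2^{-k}+3L\chi_{|D|}r(z).$$
Finally, Definition 4.2(c) gives $2^{-k}\le\max\{r(z),2^{-L}\}$.

**Time.** An entry that Explore$(j)$ pushes onto $P_{j+1}$ is popped twice. An entry that it pushes onto $P_i$, with $i\le j$, is popped at most once, by the active call of level $i$. With a log of changes, undoing costs no more than the changes themselves. So each marking of $v$ accounts for $O(1+\mathrm{outdeg}(v))$ work. The expected number of these markings is $2^{\ell(v)}r(v)\le4$. □

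### A.5 Proof of Theorem 4.1

**Reduction.** Let $\gamma=\epsilon/10$ and $\kappa=\gamma/n$. Delete the edges of probability below $\gamma/n^3$. This lowers each influence by at most $\gamma$. Reverse the remaining edges, and add a source $s$ with an edge of probability $\kappa$ to every node.

If $X\in[1,n]$ is the size of the cascade of $v$ after the deletion, then $r(v)=\mathbb E[1-(1-\kappa)^X]$. Therefore, for $v\in H$,
$$r(v)\ge\kappa,\qquad(1-\gamma)^2\sigma_H(v)\le r(v)/\kappa\le\sigma_H(v).\tag{9}$$
Replace each edge by a path of $O(\lambda)$ edges of probability at least $1/2$ whose probabilities have the same product. This preserves (9), and gives a network $D$ with $|D|=O((m+n)\lambda)$. Put $L^*=\lceil\log_2(1/\kappa)\rceil=O(\lambda)$.

**Estimating with a valid map.** Suppose that $\ell$ is $L$-valid with $L\le L^*$, and let $\xi\in(0,1)$. By Lemma 4.4 and Chebyshev's inequality, the average $\hat r(v)$ over $O(\lambda^2/\xi^2)$ runs satisfies
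$$|\hat r(v)-r(v)|\le\xi\max\{r(v),2^{-L}\}\tag{10}$$
with probability at least $7/8$, for each $v$. Abort the averaging, and return zeros, if it exceeds eight times its expected-time bound. It still succeeds with probability at least $3/4$. The coordinatewise median of $O(\log(n/(\epsilon\delta)))$ repetitions satisfies (10) for all nodes, except with probability $\delta/(L^*+1)$.

**Learning the levels.** The zero map is $0$-valid. Given an $L$-valid map, compute (10) with $\xi=1/4$. A node $v$ of level $L$ stays at that level if $v=s$, if $\hat r(v)\ge\frac32\cdot2^{-L}$, or if it has an in-neighbor of level $L-1$. All other nodes of level $L$ move to level $L+1$.

This preserves condition (a). A node that moves has $r(v)\le2\cdot2^{-L}$ by (10), which gives (b). A node that stays has $r(v)\ge2^{-L}$, which gives (c). Indeed, this is trivial for $s$ and follows from (10) in the second case. In the third case, reaching the in-neighbor $u$ is independent of the edge $(u,v)$, so $r(v)\ge r(u)/2\ge2^{-L}$. The new map is thus $(L+1)$-valid.

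**Output.** With an $L^*$-valid map, compute (10) with $\xi=\gamma$. By (9), this gives relative error $\gamma$ at every node of $H$. Return $\hat\sigma(v)=\hat r(v)/(\kappa(1-\gamma)^3)$, clipped to $[1,n]$. Then
$$\sigma_H(v)\le\hat\sigma(v)\le\frac{1+\gamma}{(1-\gamma)^3}\sigma_H(v)\le(1+\epsilon)\sigma_H(v).$$
The worst-case time is $O\big(|D|\,\lambda^2(L^*+\epsilon^{-2})\log(n/(\epsilon\delta))\big)$, which is within the stated bound. □
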